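\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}

\title{The Critical Temperature for Consensus in Symmetric Self-Attention
with Large Gaussian Weight Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

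\begin{document}
\maketitle

\begin{abstract}
We consider self-attention on $\Sph$ with weights $Q^\top K=V=V^\top$ and inverse temperature $\beta$. For $V=I$, almost every configuration of tokens collapses to one point at every $\beta$. We show that for typical weights this holds only up to an explicit critical value. If $\lambda_1>\lambda_2>0$ are the leading eigenvalues of $V$, set
\[
\beta_c=\min\Big\{\frac1{\lambda_1}\artanh\frac{\lambda_2}{\lambda_1},\
\frac1{\|V\|}\artanh\frac{\lambda_1}{\|V\|}\Big\}.
\]
Let $V$ be a GOE matrix or a Wishart matrix of fixed aspect ratio. With probability tending to one as $d\to\infty$, for all $\beta<\beta_c$ and every number of tokens, almost every trajectory reaches consensus on the leading eigendirection. For $\beta>\beta_c$ and every even or sufficiently large number of tokens, sign-split states attract open sets. Moreover $\beta_c\|V\|=\frac13\log d+O_{\mathbb P}(1)$, and in any bounded window above $\beta_c$ almost every limit lies on a single extreme eigendirection. These statements follow from a deterministic spectral criterion. The criterion also gives the threshold $\beta_c$ for large spiked GOE matrices and, in every dimension, for all positive semidefinite $V$ with $0<\lambda_2\le\frac35\lambda_1$.
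\end{abstract}

%=====================================================================
\section{Introduction}

A deep stack of attention layers \cite{Vaswani} can be modeled by particles that interact on a sphere, with depth as time \cite{GLPR23,GLPR25}. The best-known prediction of this model is collapse. With identity weights, almost every initial configuration converges to a single point, for any number of tokens and at any temperature \cite{MTG,CRMB,PRY}. The identity is a very degenerate matrix, and one would like to know how much of this prediction holds for typical weights.

We study this problem for query, key and value matrices satisfying $Q^\top K=V=V^\top$. The tokens $x_1,\dots,x_n\in\Sph$ then obey
\begin{equation}\label{eq:flow}
\dot x_i=P^\perp_{x_i}\Big(\frac1{Z_i}\sum_{j=1}^n w_{ij}Vx_j\Big),
\qquad w_{ij}:=e^{\beta\langle x_i,Vx_j\rangle},\qquad Z_i:=\sum_{j=1}^n w_{ij},
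\end{equation}
where $\beta>0$ and $P_x^\perp y=y-\langle x,y\rangle x$. We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $V$, $e_1,\dots,e_d$ for an orthonormal eigenbasis, and $\|V\|$ for the operator norm.

One line of earlier work on non-scalar weights is variational. Burger et al.\ \cite{BKKRW} study the optimizers of the mean-field energy, and Chen et al.\ \cite{CLPR} identify its local maximizers under additional spectral assumptions. A second line is dynamical. Consensus under hemisphere conditions is studied in \cite{AST}, and concentration in the low-temperature mean-field regime in \cite{BPA,ABRR}. Altafini \cite{Alt25,Alt26} shows that consensus can coexist with stable two-cluster states.

Our starting point is the paper of Kuehn and Yoon \cite{KY}. They prove consensus for \eqref{eq:flow} when $\lambda_1$ dominates the spectrum and all tokens start on one side of $e_1^\perp$. They also compute when a \emph{sign-split} state, with tokens at both $e_p$ and $-e_p$, is linearly stable. For two groups of equal size and $\lambda_2>0$, their criterion singles out the value
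\begin{equation}\label{eq:betac}
\beta_c:=\min\Big\{\frac1{\lambda_1}\artanh\frac{\lambda_2}{\lambda_1},\
\frac1{\|V\|}\artanh\frac{\lambda_1}{\|V\|}\Big\},\qquad \artanh1:=\infty .
\end{equation}
This is a local calculation at one family of equilibria. It does not exclude attractors with many clusters, or attractors spread over many eigendirections. Our question is:
\begin{center}
Is the local threshold $\beta_c$ also the threshold for consensus from almost every initial datum?
\end{center}
We prove that it is for typical matrices in high dimension. We place no restriction on the number of tokens, and $V$ may be indefinite with $|\lambda_d|>\lambda_1$.

There are four results. First, for every symmetric $V$ with $\lambda_2>0$ and every $\beta$, almost every limit of \eqref{eq:flow} carries a number $\kappa>0$, its \emph{Perron level}, with the following properties (Theorem~\ref{thm:level}). Stability forces the tokens to occupy every eigendirection above $\kappa$, while mixing of the attention matrix prevents them from occupying any eigendirection slightly above $\kappa$. So $\kappa$ must lie at or above the top of the spectrum, or in a sufficiently wide spectral gap.

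Second, we deduce a deterministic criterion for almost-global consensus (Theorem~\ref{thm:consensus}). Apart from a bound on $\beta$, it requires that the leading eigenvalues contain no isolated block, in the sense of Definition~\ref{def:isolated}. This requirement can be dropped if $\tanh(\beta\|V\|)<\frac13$, or if $V\succeq0$ and $\tanh(\beta\|V\|)<\frac35$. The bound on $\beta$ is exactly $\beta<\beta_c$ unless $\lambda_1<\|V\|<\lambda_1^2/\lambda_2$.

Third, suppose that there is no isolated block, that $\beta\|V\|$ is large, and that $1-\lambda_2/\|V\|=O(e^{-2\beta\|V\|})$. Then almost every limit is a consensus or a sign-split state on an extreme eigendirection (Theorem~\ref{thm:selection}). This covers both sides of the transition.

Finally, we verify these hypotheses with high probability for GOE and Wishart matrices (Theorem~\ref{thm:random}). For these ensembles the critical value is exactly \eqref{eq:betac}, and $\beta_c\|V\|=\frac13\log d+O_{\mathbb P}(1)$. The direction of a GOE matrix is uniformly distributed, so \eqref{eq:betac} is the threshold for all but a vanishing fraction of symmetric matrices. We do not prove that it is the threshold for every symmetric matrix.

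Section~\ref{sec:prelim} recalls the gradient structure and earlier results. Section~\ref{sec:modal} introduces the Perron level, and Section~\ref{sec:split} treats sign-split states. The deterministic global theorems are in Section~\ref{sec:global} and the random ensembles in Section~\ref{sec:random}. Section~\ref{sec:conclusion} lists what remains open. Two longer proofs are given in the appendices.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

Throughout, $n,d\ge2$ and
\[
b:=\beta\|V\|,\qquad \tau:=\tanh b .
\]

\subsection{Gradient structure and second-order equilibria}

System \eqref{eq:flow} is the gradient ascent of $E(X)=\frac1{2\beta}\sum_{i,j}w_{ij}$ for the metric $\sum_iZ_i|v_i|^2$ on $(\Sph)^n$ \cite{GLPR25}. A configuration $X$ is an equilibrium if and only if
\begin{equation}\label{eq:equil}
\sum_jw_{ij}Vx_j=\mu_ix_i\quad\text{for all }i,
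\qquad \mu_i:=\sum_jw_{ij}\langle x_i,Vx_j\rangle .
\end{equation}
Put $W:=(w_{ij})$ and $M:=\operatorname{diag}(\mu_i)$. Move each $x_i$ along a geodesic with velocity $v_i\perp x_i$, so that $\ddot x_i=-|v_i|^2x_i$. Differentiating $E$ twice gives the Hessian
\begin{equation}\label{eq:hess}
\begin{aligned}
H(v)&=B(v)+\frac\beta2\sum_{i,j}w_{ij}\big(\langle v_i,Vx_j\rangle+\langle x_i,Vv_j\rangle\big)^2,\\
B(v)&:=\sum_{i,j}w_{ij}\langle v_i,Vv_j\rangle-\sum_i\mu_i|v_i|^2 .
\end{aligned}
\end{equation}
We call an equilibrium \emph{second-order} if $H\le0$. In that case
\begin{equation}\label{eq:B}
B(v)\le0\qquad\text{whenever }v_i\perp x_i\text{ for all }i.
\end{equation}

The energy and the metric are analytic and the state space is compact. {\L}ojasiewicz's theorem and the center-stable manifold theorem therefore give the following standard fact; see \cite[Appendix~A]{GLPR25} and \cite[Sections~2.1--2.2]{PRY}.

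\begin{lemma}[Generic limits]\label{lem:generic}
Every solution of \eqref{eq:flow} converges to an equilibrium. For almost every initial datum, the limit is a second-order equilibrium.
\end{lemma}

We say that \emph{almost-global consensus} holds for $(V,\beta)$ if, for every $n$, almost every solution converges to a state with $x_1=\dots=x_n$.

\subsection{Related dynamical results}

The following two results are the closest to ours. They are recalled for comparison.

\begin{result}[Identity weights {\cite{MTG,CRMB,PRY}}]
For $V=I$, almost-global consensus holds for every $\beta>0$ and $d\ge2$.
\end{result}

For $d\ge3$ the proof tests the Hessian on the fields $v_i=P^\perp_{x_i}e$ and sums over an orthonormal basis of directions $e$ \cite{MTG,CRMB}. We will use a reweighted form of these fields. For non-scalar $V$, the global results of \cite{KY} restrict either the initial datum or the number of tokens.

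\begin{result}[Selection in a cone and for two tokens {\cite[Section~6]{KY}}]
If $\lambda_1>\max_{k\ge2}|\lambda_k|$ and $\min_i\langle x_i(0),e_1\rangle>0$, then all tokens converge to $e_1$. If $n=2$, $V\prec0$ and $\lambda_d$ is simple, then almost every solution converges to $\pm(e_d,-e_d)$.
\end{result}

%=====================================================================
\section{Attention matrices and modal formulation of equilibria}\label{sec:modal}

At an equilibrium, the coordinates of the tokens in the eigenbasis of $V$ give eigenvectors of a reweighted attention matrix. We first bound the eigenvalues of such matrices and then combine the bounds with \eqref{eq:B}.

\subsection{Eigenvalues of attention matrices}

For a configuration $X$ and a positive vector $g\in\mathbb R^n$, define
\begin{equation}\label{eq:A}
A_{ij}:=\frac{w_{ij}g_j}{(Wg)_i},\qquad \pi_i:=\frac{g_i(Wg)_i}{g^\top Wg}.
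\end{equation}
The matrix $A$ is stochastic, has positive entries and is self-adjoint in $L^2(\pi)$. Its eigenvalues are real, and the eigenvalue $1$ is simple. We call the others \emph{nontrivial} and count them with multiplicity.

\begin{lemma}[Universal eigenvalue bounds]\label{lem:A}
For every $X$ and every $g>0$ the following hold.
\begin{enumerate}
\item Each nontrivial eigenvalue satisfies $|\Lambda|\le\tau$.
\item Any two nontrivial eigenvalues satisfy $|\Lambda\Lambda'|\le1-e^{-\sqrt3\,b}$.
\item If $V\succeq0$, then all eigenvalues of $A$ are nonnegative and $\tr A\le e^b$.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch of proof]
Rows $i$ and $j$ of $A$ overlap by at least $e^{-b|x_i-x_j|}$. With $|x_i-x_j|\le2$, a sharp form of this estimate gives (i), which is the classical Birkhoff--Hopf bound \cite{Birkhoff,Hopf}. For (ii) we let $A$ act on $3\times3$ determinants and use that two of any three unit vectors are within distance $\sqrt3$. Part (iii) follows from the Schur product theorem. The full proof is in Appendix~\ref{app:A}.
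\end{proof}

For large $b$, one nontrivial eigenvalue can be within $2e^{-2b}$ of $\pm1$. Since $\sqrt3<2$, two of them cannot. This is what makes the threshold exact for random matrices, whose first few eigenvalue gaps all have the same order.

\subsection{The Perron level}

Let $\lambda_2>0$ and let $X$ be a second-order equilibrium. Fix $i$, and choose a unit vector $v_i\in\operatorname{span}\{e_1,e_2\}$ orthogonal to $x_i$. With all other $v_j=0$, inequality \eqref{eq:B} gives $\mu_i\ge w_{ii}\lambda_2>0$. Hence $M^{-1}W$ has positive entries. By the Perron--Frobenius theorem there are a unique $\kappa>0$ and a unique positive vector $g$ with
\begin{equation}\label{eq:perron}
\kappa Wg=Mg,\qquad g^\top Wg=1 .
\end{equation}
We call $\kappa$ the \emph{Perron level} of $X$, and from now on we use this $g$ in \eqref{eq:A}. For an eigenvector $e$ of $V$ let $c^e:=(\langle x_i,e\rangle)_{i=1}^n$. We call $e$ \emph{occupied} if $c^e\ne0$.

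\begin{theorem}[Occupied modes]\label{thm:level}
Assume $\lambda_2>0$. Let $X$ be a second-order equilibrium with Perron level $\kappa$, and let $m:=\#\{k:\lambda_k>\kappa\}$.
\begin{enumerate}
\item Every eigenvector with eigenvalue $\lambda>\kappa$ is occupied.
\item If an eigenvector $e$ with eigenvalue $\lambda$ is occupied, then $\lambda\neq0$ and $(c^e_i/g_i)_i$ is an eigenvector of $A$ with eigenvalue $\kappa/\lambda$. Hence either $\lambda=\kappa$ and $c^e$ is a multiple of $g$, or $\kappa\le\tau|\lambda|$.
\item If $m\ge2$, then
\[
\kappa^2\le\big(1-e^{-\sqrt3\,b}\big)\lambda_1\lambda_2
\qquad\text{and}\qquad
\sum_{k=1}^m\frac{\lambda_k-\kappa}{\lambda_k+\tau\lambda_1}\le1 .
\]
\item If $V\succeq0$, then $m\le e^b$, and the tokens span a space of dimension at most $e^b+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If a unit eigenvector $e$ is not occupied, then $v_i=g_ie$ is tangent and $B(v)=\lambda-\kappa$. So $\lambda\le\kappa$. This step is a version of the rank-deficiency argument in low-rank semidefinite programming \cite{JBAS}; see also \cite[Lemma~11]{CRMB}.

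(ii) Taking the inner product of \eqref{eq:equil} with $e$ gives
\begin{equation}\label{eq:mode}
\lambda Wc^e=Mc^e .
\end{equation}
Since $M$ is invertible, $\lambda\ne0$. By \eqref{eq:perron},
\[
\sum_jA_{ij}\frac{c^e_j}{g_j}=\frac{(Wc^e)_i}{(Wg)_i}=\frac\kappa\lambda\,\frac{c^e_i}{g_i}.
\]
If $\lambda=\kappa$, this eigenvector is constant. Otherwise Lemma~\ref{lem:A}(i) applies.

(iii) By (i), the map $e\mapsto c^e$ is injective on each eigenspace above $\kappa$. So by (ii) the numbers $\kappa/\lambda_1,\dots,\kappa/\lambda_m$ are nontrivial eigenvalues of $A$, with multiplicity. The first inequality is now Lemma~\ref{lem:A}(ii).

For the second, let $U=\operatorname{span}\{e_1,\dots,e_m\}$. Choose unit vectors $\omega_i\in U$ such that the projection of $x_i$ onto $U$ is a multiple of $\omega_i$. Fix $k\le m$ and put
\[
f_i:=e_k-\langle\omega_i,e_k\rangle\omega_i,\qquad
f^l_i:=\langle f_i,e_l\rangle,\qquad
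p_k:=1-\sum_i\pi_i\langle\omega_i,e_k\rangle^2 .
\]
Then $f_i\perp x_i$ and $\E_\pi|f|^2=\E_\pi f^k=p_k$. In particular $\sum_l\Var_\pi f^l\le p_k-p_k^2$. Apply \eqref{eq:B} to $v_i=g_if_i$, using $w_{ij}g_ig_j=\pi_iA_{ij}$ and $\mu_ig_i^2=\kappa\pi_i$. With Lemma~\ref{lem:A}(i) we obtain
\begin{equation}\label{eq:sumrule}
\kappa p_k\ge\sum_{l\le m}\lambda_l\langle f^l,Af^l\rangle_\pi
\ge\sum_{l\le m}\lambda_l\big((\E_\pi f^l)^2-\tau\Var_\pi f^l\big)
\ge\lambda_kp_k^2-\tau\lambda_1p_k(1-p_k).
\end{equation}
It follows that $1-p_k\ge(\lambda_k-\kappa)/(\lambda_k+\tau\lambda_1)$, and this bound is trivially true if $p_k=0$. Summing over $k$ and using $\sum_{k\le m}(1-p_k)=1$ gives the claim.

(iv) We may assume $m\ge2$ for the first bound. By Lemma~\ref{lem:A}(iii), inequality \eqref{eq:sumrule} holds with $\tau$ replaced by $0$. Thus $\sum_{k\le m}(1-\kappa/\lambda_k)\le1$, and
\[
m\le1+\sum_{k\le m}\frac\kappa{\lambda_k}\le\tr A\le e^b .
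\]
By (ii), no eigenvector with eigenvalue in $[0,\kappa)$ is occupied. Also by (ii), the projection of $x_i$ onto $\ker(V-\kappa I)$ is $g_iu$ for one fixed vector $u$. So the tokens span at most $m+1$ dimensions.
\end{proof}

Parts (i) and (ii) together show that $V$ has no eigenvalue in the interval $(\kappa,\kappa/\tau)$.

%=====================================================================
\section{Sign-split equilibria and local stability}\label{sec:split}

A sign-split state is a configuration $x_i=s_ie$, where $e$ is a unit eigenvector of $V$ and $s\in\{\pm1\}^n$ is not constant. Write $\bar s=\frac1n\sum_is_i$. Part (ii) below is a consequence of the linearization in \cite[Section~5.2]{KY}. We include a short proof.

\begin{proposition}[Onset of stable sign-split states]\label{prop:split}
Assume $\lambda_2>0$.
\begin{enumerate}
\item If a sign-split state is a second-order equilibrium, then its eigenvalue is $\lambda_1$ or $\lambda_d$, and $\beta\ge\beta_c$.
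\item Let $\beta>\beta_c$. If $\|V\|>\lambda_1$, assume that $\lambda_d$ is simple. Then there are $p\in\{1,d\}$ and $\eta\in(0,1)$, independent of $n$, such that every state $x_i=s_ie_p$ with $|\bar s|\le\eta$ is asymptotically stable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\lambda$ be the eigenvalue of $e$. The weights $w_{ij}$ do not change if $V$ is replaced by $\lambda ee^\top$, and $c^e=s$ is not a multiple of $g$. Theorem~\ref{thm:level}(ii) and Lemma~\ref{lem:A}(i) therefore give $\kappa\le|\lambda|\tanh(\beta|\lambda|)$. By Theorem~\ref{thm:level}(i), all eigenvalues of $V$ on $e^\perp$ are at most $\kappa$.

If $\lambda>0$, this means $\lambda=\lambda_1$ and $\lambda_2\le\lambda_1\tanh(\beta\lambda_1)$. If $\lambda<0$, it means $\lambda_1\le|\lambda|\tanh(\beta|\lambda|)$. In the second case $\lambda=\lambda_d$, because otherwise $v_i=s_ie_d$ is tangent and \eqref{eq:mode} gives $B(v)=(\lambda_d/\lambda-1)\sum_i\mu_i>0$. In both cases $\beta\ge\beta_c$.

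(ii) Take $p=1$ if $\beta$ exceeds the first term in \eqref{eq:betac}, and $p=d$ otherwise. Put $C=\cosh(\beta\lambda_p)$ and $S=\sinh(\beta\lambda_p)$. Then
\[
\max\{0,\lambda_kC,\lambda_kS\}<\lambda_pS\qquad\text{for all }k\ne p.
\]
At $x_i=s_ie_p$ we have $W=C\mathbf 1\mathbf 1^\top+Sss^\top$ and $\mu_i=n\lambda_p(S+s_i\bar sC)$. The squares in \eqref{eq:hess} vanish, so $H$ is the direct sum of the forms $\lambda_kW-M$ over $k\ne p$. The largest eigenvalue of $\frac1n(\lambda_kW-M)$ is at most
\[
\max\{0,\lambda_kC,\lambda_kS\}-\lambda_pS+O(|\bar s|),
\]
uniformly in $n$. Hence $H$ is negative definite when $|\bar s|$ is small.
\end{proof}

Under the assumptions of (ii), consensus fails on an open set of initial data for every even $n$ and for every $n\ge1/\eta$. As $n\to\infty$, all but a vanishing fraction of the $2^n$ sign patterns are attractors.

%=====================================================================
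\section{Global mode selection}\label{sec:global}

\subsection{Consensus below the critical value}

By Theorem~\ref{thm:level}, a Perron level below $\lambda_2$ is possible only if the spectrum has a particular shape. We give this shape a name. Set $\lambda_{d+1}:=0$.

\begin{definition}[Isolated block]\label{def:isolated}
An index $m\in\{2,\dots,d\}$ with $\lambda_m>0$ defines an \emph{isolated block} of $(V,\beta)$ if all three of the following hold:
\[
\text{(I1)}\ \ \lambda_{m+1}\le\tau\lambda_m,\qquad
\text{(I2)}\ \ \lambda_{m+1}\le\big(1-\tfrac12e^{-\sqrt3\,b}\big)\lambda_1,\qquad
\text{(I3)}\ \ \sum_{k=1}^m\frac{\lambda_k-\tau\lambda_m}{\lambda_k+\tau\lambda_1}\le1 .
\]
\end{definition}

An isolated block is a short group of at least two leading eigenvalues, followed by a wide gap. Each condition becomes weaker as $\beta$ increases. Condition (I3) implies
\begin{equation}\label{eq:I3}
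\sum_{k\le N}(\lambda_k-\tau\lambda_N)\le2\lambda_1\qquad\text{for every }N\le m .
\end{equation}
So if \eqref{eq:I3} fails for some $N$, only the indices $m<N$ have to be checked. Define
\[
r:=\min\Big\{\frac{\lambda_2}{\lambda_1},\frac{\lambda_1}{\|V\|}\Big\},\qquad
\beta_0:=\frac{\artanh r}{\|V\|}.
\]
Comparing with \eqref{eq:betac} gives
\begin{equation}\label{eq:beta0}
\beta_0\le\beta_c\le\frac{\|V\|}{\lambda_1}\,\beta_0,
\qquad\text{and}\qquad
\beta_0=\beta_c\quad\text{unless}\quad\lambda_1<\|V\|<\lambda_1^2/\lambda_2 .
\end{equation}

\begin{theorem}[Almost-global consensus]\label{thm:consensus}
Let $\lambda_2>0$ and $\beta<\beta_0$. Assume that at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(V,\beta)$ has no isolated block;
\item $\tau<\frac13$;
\item $V\succeq0$ and $\tau<\frac35$.
\end{enumerate}
Then, for every $n$ and almost every initial datum, all tokens converge to the same unit eigenvector of $V$ with eigenvalue $\lambda_1$.
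\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic} it is enough to identify the second-order equilibria. Let $X$ be one, with $\kappa$ and $m$ as in Theorem~\ref{thm:level}. The assumption $\beta<\beta_0$ means $\tau<r$.

Suppose that $m\ge2$. Theorem~\ref{thm:level} gives
\[
\lambda_{m+1}\le\kappa\le\min\Big\{\tau\lambda_m,\ \big(1-\tfrac12e^{-\sqrt3\,b}\big)\lambda_1\Big\}.
\]
Together with the sum in Theorem~\ref{thm:level}(iii), this shows that $m$ defines an isolated block. This deduction does not use $\beta<\beta_0$, and it contradicts (a). Under (c) we have $m\le e^b<2$, again a contradiction. Under (b), put $\nu=\lambda_2/\lambda_1\in(\tau,1]$. The first two terms of (I3) give
\[
\frac{1-\tau\nu}{1+\tau}+\frac{\nu(1-\tau)}{\nu+\tau}\le1,
\qquad\text{that is,}\qquad
1-\tau^2\le\tau\Big(1+\tau+\nu+\frac\tau\nu\Big).
\]
Since $\nu+\tau/\nu\le1+\tau$ on $[\tau,1]$, this forces $1-\tau\le2\tau$, contrary to (b).

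If $m=1$, then $\lambda_2\le\kappa\le\tau\lambda_1$, which contradicts $\tau<r$.

Hence $m=0$, and $\kappa\ge\lambda_1>\tau\|V\|$. By Theorem~\ref{thm:level}(ii), every occupied eigenvector has eigenvalue $\kappa$. Some eigenvector is occupied, so $\kappa=\lambda_1$ and $x_i=g_iu$ with $Vu=\lambda_1u$. As $g_i>0$ and $|x_i|=1$, all tokens coincide.
\end{proof}

Combining Theorem~\ref{thm:consensus}, Proposition~\ref{prop:split}(ii) and \eqref{eq:beta0} gives the sharp statement.

\begin{corollary}[Exact threshold]\label{cor:exact}
Let $\lambda_1>\lambda_2>0$. Assume either that $\|V\|=\lambda_1$, or that $\lambda_d$ is simple and $\|V\|\ge\lambda_1^2/\lambda_2$. Assume also one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item there is no isolated block for any $\beta<\beta_c$;
\item $r\le\frac13$;
\item $V\succeq0$ and $\lambda_2\le\frac35\lambda_1$.
\end{enumerate}
Then almost-global consensus holds for $\beta<\beta_c$ and fails for $\beta>\beta_c$.
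\end{corollary}

\begin{remark}[Power-law spectra]
Let $\lambda_k=k^{-\alpha}$ with $\alpha>0$. If $\alpha\ge1$, case (c) applies. If $\alpha<1$ and $\beta<\beta_c$, then $\tau<2^{-\alpha}\le\lambda_{m+1}/\lambda_m$ for $m<d$, so (I1) fails for these $m$. For large $d$, \eqref{eq:I3} fails at $N=d$, so case (a) applies. Thus the threshold is $\artanh2^{-\alpha}$ for each $\alpha>0$ and all sufficiently large $d$.
\end{remark}

\subsection{Selection across the transition}

Above $\beta_0$, Theorem~\ref{thm:level} leaves room for equilibria on a half circle, with one positive coordinate and one coordinate that changes sign. The next lemma excludes them when the two eigenvalues involved are very close in modulus.

\begin{lemma}[Instability on a half circle]\label{lem:half}
For each $C_0\ge1$ there is $L_0$ with the following property. Let $e,e'$ be orthonormal eigenvectors of $V$ with eigenvalues $\lambda,\kappa$ such that
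\[
0<\kappa<|\lambda|,\qquad L:=\beta|\lambda|\ge L_0,\qquad 1-\frac\kappa{|\lambda|}\le C_0e^{-2L}.
\]
Then no second-order equilibrium has the form $x_i=\cos\theta_i\,e+\sin\theta_i\,e'$ with all $\theta_i\in(0,\pi)$ and some $\theta_i\ne\pi/2$.
\end{lemma}

\begin{proof}[Sketch of proof]
The vector $(\cot\theta_i)_i$ is an eigenvector of $A$, and its eigenvalue nearly attains the bound in Lemma~\ref{lem:A}(i). This forces almost all tokens into two tight groups of comparable size near $\pm e$. The Hessian in the direction of a single token then rules out tokens between the groups, and strict log-concavity collapses each group to a point. The remaining two-cluster state has an explicit unstable direction. The full proof is in Appendix~\ref{app:B}.
\end{proof}

\begin{theorem}[Selection of an extreme eigendirection]\label{thm:selection}
For each $C_0\ge1$ there is $b_0$, independent of $n$ and $d$, with the following property. Assume that $b\ge b_0$, that $\lambda_2\ge(1-C_0e^{-2b})\|V\|$, and that $(V,\beta)$ has no isolated block. Then almost every solution of \eqref{eq:flow} converges either to consensus on an eigenvector with eigenvalue $\lambda_1$, or to a sign-split state with eigenvalue $\lambda_1$ or $\lambda_d$. If $\beta<\beta_c$, almost every solution converges to consensus.
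\end{theorem}

\begin{proof}
For large $b_0$ we have $\lambda_2\ge\|V\|/2>0$. Let $X$ be a second-order equilibrium. As in the proof of Theorem~\ref{thm:consensus}, the absence of isolated blocks gives $m\le1$, so $\kappa\ge\lambda_2$.

Each occupied eigenvector with eigenvalue $\lambda\neq\kappa$ gives a nontrivial eigenvalue $\kappa/\lambda$ of $A$, of modulus at least $1-C_0e^{-2b}$. For large $b_0$,
\[
(1-C_0e^{-2b})^2>1-e^{-\sqrt3\,b}.
\]
By Lemma~\ref{lem:A}(ii), the corresponding vectors $c^e$ span a space of dimension at most one. Therefore
\[
x_i=c_ie+g_iu,
\]
where $u\in\ker(V-\kappa I)$, and either $c=0$ or $e$ is a unit eigenvector whose eigenvalue satisfies $\kappa\le\tau|\lambda|$.

If $c\ne0$ and $u\ne0$, then $b/2\le\beta|\lambda|\le b$, and Lemma~\ref{lem:half} with $e'=u/|u|$ gives a contradiction. If $c=0$, then $X$ is a consensus state with eigenvalue $\kappa$, and $\kappa=\lambda_1$ by Theorem~\ref{thm:level}(i). If $u=0$, then $c\in\{\pm1\}^n$. It changes sign because $(c_i/g_i)_i$ is orthogonal to the constants in $L^2(\pi)$. Now apply Proposition~\ref{prop:split}(i) and Lemma~\ref{lem:generic}.
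\end{proof}

%=====================================================================
\section{Random regimes of mode selection}\label{sec:random}

We now apply the deterministic theorems to two ensembles. In both, $G$ has independent standard Gaussian entries.
\begin{itemize}
\item \emph{GOE weights:} $V=(G+G^\top)/\sqrt{2d}$ with $G\in\mathbb R^{d\times d}$.
\item \emph{Wishart weights:} $V=G^\top G/d$ with $G\in\mathbb R^{h\times d}$, where $h/d$ has a limit in $(0,\infty)$. This is the case of tied queries and keys, $Q=K=G/\sqrt d$.
\end{itemize}

\subsection{GOE and Wishart weights}

In both ensembles $\lambda_1$ and $\|V\|$ converge in probability to the same positive constant. We use two further facts about the spectral edge.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{Rigidity} \cite{EYY,BEKYY}. There are deterministic $\gamma_k$ with $\gamma_k-\gamma_{k+1}\asymp d^{-2/3}k^{-1/3}$ for $k\le2\sqrt d$. For each $\varepsilon>0$, with probability tending to one, $|\lambda_k-\gamma_k|\le d^{-2/3+\varepsilon}k^{-1/3}$ for all these $k$. The $\gamma_k$ are the quantiles of the semicircle or Marchenko--Pastur law, and their spacing comes from the square-root edge.
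\item \emph{Edge limit} \cite{RRV}. After centering and scaling by $d^{2/3}$, the pair $(\lambda_1,\lambda_2)$ converges in law to a pair of almost surely distinct random variables. For the GOE the same holds at the lower edge, by symmetry.
\end{enumerate}

\begin{theorem}[Critical temperature for random weights]\label{thm:random}
Let $V$ be a GOE or Wishart matrix as above, and fix $T>0$. Then
\[
\beta_c\|V\|=\tfrac13\log d+O_{\mathbb P}(1).
\]
With probability tending to one as $d\to\infty$, the following hold simultaneously for all $\beta>0$ and $n\ge2$.
\begin{enumerate}
\item If $\beta<\beta_c$, almost every solution of \eqref{eq:flow} converges to $\pm(e_1,\dots,e_1)$.
\item If $\beta>\beta_c$, and $n$ is even or sufficiently large depending on $(V,\beta)$, then an open set of solutions converges to a sign-split state.
\item If $\beta\le\beta_c+T$, almost every solution converges to a point of $\{\pm e_1\}^n\cup\{\pm e_d\}^n$.
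\end{enumerate}
\end{theorem}

\begin{proof}
By (R2), the variable $d^{2/3}(\lambda_1-\lambda_2)$ is tight in $(0,\infty)$, and $\|V\|-\lambda_1=O_{\mathbb P}(d^{-2/3})$. Hence $d^{2/3}(1-r)$ is tight in $(0,\infty)$, and
\[
\beta_0\|V\|=\tfrac12\log\frac{1+r}{1-r}=\tfrac13\log d+O_{\mathbb P}(1).
\]
By \eqref{eq:beta0}, $\beta_c-\beta_0\to0$ in probability. This proves the asymptotic formula.

We claim that, with probability tending to one, there is no isolated block for any $b\le0.34\log d$. For such $b$,
\[
1-\tau\ge e^{-2b}\ge d^{-0.68},\qquad e^{-\sqrt3\,b}\ge d^{-0.59}.
\]
Apply (R1) with $\varepsilon=0.01$ and consider three ranges of $m$.
\begin{itemize}
\item If $m\le d^{0.1}$, then $\lambda_1-\lambda_{m+1}=O(d^{-0.6})$, so (I2) fails.
\item If $d^{0.1}<m<\sqrt d$, then $\lambda_m-\lambda_{m+1}=O(d^{-0.69})$, so (I1) fails.
\item If $m\ge\sqrt d$, take $N=\lceil\sqrt d\,\rceil$. For $k\le N/2$, the difference $\lambda_k-\lambda_N$ is at least a constant times $d^{-1/3}$. So the sum in \eqref{eq:I3} is at least a constant times $d^{1/6}$, and (I3) fails.
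\end{itemize}
This proves the claim. With probability tending to one, it covers all $\beta\le\beta_c+T$.

For $\beta<\beta_0$, statements (i) and (iii) follow from Theorem~\ref{thm:consensus}. For $\beta_0\le\beta\le\beta_c+T$ we have, with probability tending to one,
\[
1-\frac{\lambda_2}{\|V\|}\le1-r^2\le4e^{-2\beta_0\|V\|}\le C_0e^{-2b},
\]
where $C_0$ depends only on $T$ and the ensemble. Since $b\ge\beta_0\|V\|\to\infty$, Theorem~\ref{thm:selection} gives (i) and (iii) in this range. Statement (ii) is Proposition~\ref{prop:split}(ii). Throughout we have used that the nonzero eigenvalues of $V$ are almost surely simple, and that an occupied eigenvalue is nonzero.
\end{proof}

\subsection{Spiked weights}

When one eigenvalue separates from the bulk, the critical value stays bounded as $d\to\infty$.

\begin{corollary}[One outlier]\label{cor:spike}
Let $V=V_0+\vartheta uu^\top$, where $V_0$ is a GOE matrix as above, $u$ is a deterministic unit vector, and $|\vartheta|>1$ is fixed. With probability tending to one, almost-global consensus holds for all $\beta<\beta_c$ and fails for all $\beta>\beta_c$. Moreover
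\[
\beta_c\longrightarrow\frac{|\vartheta|}{\vartheta^2+1}\log\frac{|\vartheta|+1}{|\vartheta|-1}
\qquad\text{in probability}.
\]
\end{corollary}

\begin{proof}
One eigenvalue converges to $\vartheta+1/\vartheta$ \cite{CDF}. By interlacing, any fixed number of the remaining extreme eigenvalues converge to $\pm2$. So $r\to2/(|\vartheta|+1/|\vartheta|)<1$, and the first assumption of Corollary~\ref{cor:exact} holds with probability tending to one.

For $\beta<\beta_c$ we have $\tau<r$. Hence \eqref{eq:I3} fails for some large fixed $N$. For $2\le m<N$, condition (I1) fails because $\lambda_{m+1}/\lambda_m\to1$. So case (a) of Corollary~\ref{cor:exact} applies. The limit follows from $\beta_c=\|V\|^{-1}\artanh r$.
\end{proof}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}

For large GOE, Wishart and spiked GOE weights, symmetric self-attention collapses almost every input until the first balanced sign-split state becomes stable. The threshold depends only on $\lambda_1$, $\lambda_2$ and $\|V\|$, and it is the same for every even number of tokens. Below it there are two attractors. Above it there are at least $(1-o(1))2^n$.

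Three questions remain. First, we expect $\beta_c$ to be the threshold for every positive semidefinite $V$ with $\lambda_2>0$, but our proof does not cover isolated blocks when $\tau\ge\frac35$. For example, $V=I$ has an isolated block when $d\le e^{2\beta}$. The proof of Theorem~\ref{thm:consensus} discards the sum of squares in \eqref{eq:hess}, and the case of the circle \cite{CRMB,PRY} indicates that this term will be needed. Second, for random weights we classify the generic limits only up to a bounded distance above $\beta_c$. Third, Lemma~\ref{lem:generic} relies on the gradient structure, so our results say nothing about weights with $Q^\top K\neq V$.

%=====================================================================
\appendix
\section{Proofs for Section \ref{sec:modal}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Fix two rows $i,j$. Let $\ell_l:=A_{jl}/A_{il}$ and $R:=e^{b|x_i-x_j|}$. Since $|\beta\langle x_j-x_i,Vx_l\rangle|\le\log R$, there is $a>0$ such that
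\[
a\le\ell_l\le aR^2\quad\text{for all }l,\qquad\sum_lA_{il}\ell_l=1 .
\]

(i) If $R=1$, the two rows are equal. Otherwise we bound the convex function $(\ell-1)_+$ by its chord on $[a,aR^2]$. The total variation distance between the rows is then
\[
\sum_lA_{il}(\ell_l-1)_+\le\frac{(1-a)(aR^2-1)}{a(R^2-1)}
=\frac{R^2+1-aR^2-a^{-1}}{R^2-1}\le\frac{R-1}{R+1}\le\tau,
\]
because $R\le e^{2b}$. Hence $\osc(Af)\le\tau\osc f$, where $\osc f=\max f-\min f$. An eigenvector with a nontrivial eigenvalue is not constant, so (i) follows.

(ii) Let $f,f'$ be eigenvectors for $\Lambda,\Lambda'$ such that $\mathbf 1,f,f'$ are linearly independent. The function
\[
D(i,j,k):=\det\begin{pmatrix}1&f_i&f'_i\\1&f_j&f'_j\\1&f_k&f'_k\end{pmatrix}
\]
is not identically zero. Choose $(i,j,k)$ maximizing $|D|$. Since $|x_i+x_j+x_k|^2\ge0$, two of these three vectors have inner product at least $-\frac12$. After relabeling, $|x_i-x_j|\le\sqrt3$, so $R\le e^{\sqrt3\,b}$. By multilinearity,
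\[
\Lambda\Lambda'D(i,j,k)=\sum_{l,l',l''}A_{il}A_{jl'}A_{kl''}D(l,l',l'').
\]
The array $S_{ll'}:=\min\{A_{il}A_{jl'},A_{il'}A_{jl}\}$ is symmetric, and $D$ is antisymmetric. So we may replace $A_{il}A_{jl'}$ in the sum by the nonnegative number $A_{il}A_{jl'}-S_{ll'}$. This gives $|\Lambda\Lambda'|\le1-\sum_{l,l'}S_{ll'}$.

Now $S_{ll'}=A_{il}A_{il'}\min\{\ell_l,\ell_{l'}\}$. The minimum is at least $a$, and it is also at least $\ell_l\ell_{l'}/(aR^2)$. Therefore
\[
\sum_{l,l'}S_{ll'}\ge\max\Big\{a,\frac1{aR^2}\Big\}\ge\frac1R\ge e^{-\sqrt3\,b}.
\]

(iii) Expanding the exponential and using the Schur product theorem gives $W\succeq\mathbf 1\mathbf 1^\top$. In particular the eigenvalues of $A$ are nonnegative. Let $u_i:=g_i/(Wg)_i$. From $2u_iu_j\le u_i^2g_j/g_i+u_j^2g_i/g_j$ we get
\[
\Big(\sum_iu_i\Big)^2\le u^\top Wu\le\sum_iu_i^2\frac{(Wg)_i}{g_i}=\sum_iu_i .
\]
So $\sum_iu_i\le1$, and $\tr A=\sum_iw_{ii}u_i\le e^b$.
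\end{proof}

\section{Proofs for Section \ref{sec:global}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Suppose that such a second-order equilibrium exists. All implicit constants below depend only on $C_0$, and $L$ is large. Put
\[
c_i=\cos\theta_i,\quad\rho_i=\sin\theta_i,\quad\zeta_i=\cot\theta_i,\quad
\sigma=\operatorname{sgn}\lambda,\quad\nu=\kappa/|\lambda|,\quad\varepsilon=1-\nu .
\]
Then $w_{ij}=k(\theta_i,\theta_j)\in[e^{-L},e^L]$, where
\[
k(\theta,\theta'):=\exp\big(L(\sigma\cos\theta\cos\theta'+\nu\sin\theta\sin\theta')\big).
\]
Equation \eqref{eq:equil} gives $\kappa W\rho=M\rho$ and $\lambda Wc=Mc$. Use $g=\rho$ in \eqref{eq:A}. Then $A\zeta=\sigma\nu\zeta$, so $\E_\pi\zeta=0$ and $\zeta$ takes both signs. Define
\[
\Omega:=\osc\zeta,\qquad u^+:=\frac{\zeta-\min\zeta}\Omega,\qquad u^-:=1-u^+,\qquad
N^\pm:=\sum_j\rho_ju_j^\pm,\qquad N:=\sum_j\rho_j .
\]
Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest of the angles.

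\medskip\noindent
\textbf{Step 1 (The extreme tokens).}
Let $i_\pm$ minimize $Au^\pm$. These two tokens sit at $\theta_{\min}$ and $\theta_{\max}$ in some order, so $c_{i_+}c_{i_-}<0$. Since $\osc(Au^+)=\nu$, the two minima add up to $\varepsilon$. Hence $(Au^\pm)_{i_\pm}\le\varepsilon$ and $(Au^\mp)_{i_\pm}\ge\frac12$, which gives
\begin{equation}\label{eq:leak}
\sum_jw_{i_\pm j}\rho_ju_j^\pm\le2\varepsilon\sum_jw_{i_\pm j}\rho_ju_j^\mp\le2C_0e^{-L}N^\mp .
\end{equation}
As $w_{ij}\ge e^{-L}$, we get $N^\pm\le2C_0N^\mp$, so $N^\pm\asymp N$. By \eqref{eq:leak} and Markov's inequality, the sets
\[
S^\pm:=\{j:w_{i_\pm j}\le8C_0^2e^{-L}\}
\qquad\text{satisfy}\qquad
\sum_{j\in S^\pm}\rho_ju_j^\pm\ge\tfrac12N^\pm .
\]
For $j\in S^\pm$ we have $\sigma c_{i_\pm}c_j\le-1+O(1/L)$. Thus $|c_{i_\pm}|$ and $|c_j|$ equal $1-O(1/L)$, and $c$ has opposite signs on $S^+$ and $S^-$. In particular $\Omega\gtrsim\sqrt L$.

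If $i\in S^+\cup S^-$, then $\sigma c_ic_j=1-O(1/L)$ for all $j$ in one of these two sets, so $(W\rho)_i\gtrsim e^LN$. For every $i$ we have $(W\rho)_i\le e^LN$. Therefore $\pi_i\gtrsim\rho_i/N$ on $S^+\cup S^-$, and $\E_\pi u^\pm\gtrsim1$. But $\E_\pi u^+=|\min\zeta|/\Omega$ and $\E_\pi u^-=\max\zeta/\Omega$. We conclude that
\begin{equation}\label{eq:ends}
\max\zeta\asymp|\min\zeta|\asymp\Omega,\qquad
\theta_{\min}\asymp\pi-\theta_{\max}\asymp\frac1\Omega\lesssim\frac1{\sqrt L}.
\end{equation}

\medskip\noindent
\textbf{Step 2 (Concentration).}
Let $J^+:=\{j:\theta_j\le\pi/2\}$ and let $J^-$ be its complement. Put $\delta_j:=\theta_j-\theta_{\min}$ on $J^+$ and $\delta_j:=\theta_{\max}-\theta_j$ on $J^-$. For $j\in J^+$, \eqref{eq:ends} gives
\[
u_j^+\gtrsim1,\qquad\rho_ju_j^-=\frac{\sin\delta_j}{\Omega\sin\theta_{\min}}\asymp\delta_j .
\]
The same holds on $J^-$ with the signs exchanged. Since $c_{i_+}+c_{i_-}=O(1/L)$, we have $w_{i_+j}w_{i_-j}\gtrsim1$ for every $j$. Adding the two inequalities \eqref{eq:leak} therefore yields
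\[
\sum_j\delta_j\lesssim\sum_j\rho_ju_j^+u_j^-(w_{i_+j}+w_{i_-j})\lesssim e^{-L}N .
\]
It follows that
\[
N\asymp N^+\le\sum_{j\in J^+}(\theta_{\min}+\delta_j)+\sum_{j\in J^-}\rho_ju_j^+
\lesssim\frac{|J^+|}\Omega+e^{-L}N .
\]
So $N\lesssim|J^+|/\Omega$, and likewise $N\lesssim|J^-|/\Omega$. On the other hand, every $\rho_j\gtrsim1/\Omega$, so $N\gtrsim n/\Omega$. Hence
\begin{equation}\label{eq:conc}
|J^+|\asymp|J^-|\asymp n,\qquad\sum_j\delta_j\lesssim\frac{ne^{-L}}{\sqrt L}.
\end{equation}

\medskip\noindent
\textbf{Step 3 (No token lies far from $\pm e$).}
Let $F(\theta):=\sum_jk(\theta,\theta_j)$. On $[0,\pi]$ we have $F\ge\min\{|J^+|,|J^-|\}\gtrsim n$. In \eqref{eq:hess} take $v_i=-\rho_ie+c_ie'$ and all other $v_j=0$. Then $B(v)\ge-2|\lambda|F(\theta_i)$, so $H(v)\le0$ implies
\begin{equation}\label{eq:single}
\sum_jw_{ij}(\sigma\rho_ic_j-\nu c_i\rho_j)^2\le\frac2LF(\theta_i).
\end{equation}
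A token with $\rho_j>\frac1{10}$ has $\delta_j\ge\frac1{20}$. By \eqref{eq:conc}, such tokens contribute $O(n/\sqrt L)$ to $F(\theta_i)$, which is less than $\frac12F(\theta_i)$. If $\rho_i\ge\frac14$, every other token satisfies $|\sigma\rho_ic_j-\nu c_i\rho_j|\ge\frac1{10}$. This contradicts \eqref{eq:single} for large $L$. So $\rho_i<\frac14$ for all $i$.

\medskip\noindent
\textbf{Step 4 (There are two clusters).}
Consider one of the two arcs of $[0,\pi]$ on which $\sin\theta\le\frac14$. In the sum defining $F$, replace $\theta_j$ by $\theta_{\min}$ for $j\in J^+$ and by $\theta_{\max}$ for $j\in J^-$. By \eqref{eq:conc}, this changes $F$, $F'$ and $F''$ by $O(L^3e^L\sum_j\delta_j)=O(L^3n)$.

For one of the two extreme angles, call it $\theta_*$, we have $\log k(\theta,\theta_*)\ge L/2$ on the arc. For the other we have $k\le1$ on the arc, so its term and the first two derivatives of that term are $O(L^2n)$. Hence
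\[
F(\theta)=n_*\,k(\theta,\theta_*)\,(1+h(\theta)),\qquad n_*\asymp n,\qquad
|h|+|h'|+|h''|=O(L^5e^{-L/2}).
\]
Since $\partial_\theta^2\log k=-\log k\le-L/2$, the function $\log F$ is strictly concave on the arc. By \eqref{eq:equil}, every $\theta_i$ is a critical point of $F$. So each arc contains only one cluster, and every $\theta_i$ equals $\theta_{\min}$ or $\theta_{\max}$.

\medskip\noindent
\textbf{Step 5 (An unstable direction).}
Take the tangent vectors $v_i=c_ie-c_i^2x_i$. Because $\lambda Wc=Mc$, the vector $(c_ie)_i$ lies in the kernel of the quadratic form $B$ on $(\mathbb R^d)^n$. Therefore
\[
B(v)=B\big((c_i^2x_i)_i\big)=-\frac12\sum_{i,j}w_{ij}\langle x_i,Vx_j\rangle(\rho_i^2-\rho_j^2)^2 .
\]
Only pairs from different clusters contribute to this sum. For $i,j$ in the same cluster,
\[
\langle v_i,Vx_j\rangle+\langle x_i,Vv_j\rangle=2(\lambda-\kappa)c_i^2\rho_i^2\ne0 .
\]
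If $\sigma=1$, then $\langle x_i,Vx_j\rangle<0$ across the clusters. So $B(v)\ge0$ and $H(v)>0$.

If $\sigma=-1$, the identity $A\zeta=-\nu\zeta$ gives $\nu\max\zeta\le|\min\zeta|$ and $\nu|\min\zeta|\le\max\zeta$. Since $\rho^2=1/(1+\zeta^2)$, it follows that $|\rho_i^2-\rho_j^2|\lesssim\varepsilon\Omega^{-2}$. Hence
\[
|B(v)|\lesssim|\lambda|n^2e^{-3L}\Omega^{-4}.
\]
In this case $|\lambda-\kappa|\ge|\lambda|$. So the pairs within a cluster contribute at least a constant times $|\lambda|Ln^2e^{-L}\Omega^{-4}$ to $H(v)-B(v)$. Again $H(v)>0$ for large $L$.

In both cases the equilibrium is not second-order, a contradiction.
\end{proof}

%=====================================================================
\end{document}
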